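\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\OPT}{\mathit{OPT}}

\title{Approximate Equilibrium in Social Coordination:\\ A Short Proof by Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a social coordination game, players choose from a common set of strategies and collect nonnegative rewards, both for the strategy itself and for each other player who picks it. Anshelevich and Sekar gave a polynomial-time algorithm that, for any $\alpha$ between the golden ratio and $2$, finds an $\alpha$-approximate equilibrium with an explicit fraction of the optimum welfare. We give a short proof of their theorem, for the same algorithm and with the same constants. The first player whom the algorithm moves has an approximately dominant strategy, and fixing her choice leaves a smaller game of the same kind. A single induction, which looks only at the starting state, then replaces the four lemmas of the original analysis. We also shorten the proof of their theorem on stabilizing the optimum by payments.
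\end{abstract}

\section{Introduction}
People who choose a technology, a project or a meeting place must weigh their own tastes against the benefit of doing what others do. The social coordination games of Anshelevich and Sekar~\cite{AS} model this conflict, and allow two players to value each other's company unequally. Selfish play can then fail in two ways: there may be no pure Nash equilibrium, and there may be only equilibria of low welfare.

The main theorem of~\cite{AS} addresses both failures by relaxing stability. Its algorithm places everybody on one strategy and lets each player leave at most once, and only for a large enough gain. The original analysis follows this process through time, comparing what a player saw when she left with what she sees at the end, and accounting for the welfare lost along the way. We show that it is enough to analyze the \emph{first} move.

\subsubsection*{The Model}
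There are $n$ players, each of whom picks a strategy in $\{1,\dots,m\}$. Player $i$ has an intrinsic preference $w_i^k\ge0$ for strategy $k$, and gains $a_{ij}\ge0$ if player $j$ makes the same choice as she does (with $a_{ii}=0$). Her utility in the outcome $s=(s_1,\dots,s_n)$ is
\[
u_i(s)=w_i^{s_i}+\sum_{j:\,s_j=s_i}a_{ij}.
\]
In the notation of~\cite{AS}, $a_{ij}=\gamma_{ij}w(i,j)$. The welfare of $s$ is $u(s)=\sum_i u_i(s)$, and $\OPT$ is the largest possible welfare. An outcome is an \emph{$\alpha$-approximate equilibrium} if no player can obtain more than $\alpha$ times her utility by changing her own strategy.

The game has \emph{imbalance at most $\gamma$}, where $\gamma\ge1$, if $a_{ji}\le\gamma a_{ij}$ for all $i,j$. The Maximum Relationship Imbalance of~\cite{AS} is such a $\gamma$. We allow $\gamma=\infty$, which imposes no condition, and then read $1/(\gamma+1)$ as $0$. We write $\phi=(1+\sqrt5)/2$.

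\subsection{Our Contributions}
Our main result is a new proof of Theorem~4.5 of~\cite{AS}. That theorem is first stated there with a rounded welfare bound. We prove the exact version, given in the discussion that follows it and in Appendix~B of~\cite{AS}.
\begin{itemize}
\item (Theorem~\ref{thm:main}) For $\alpha\in[\phi,2]$ and all $m$ and $\gamma$, the algorithm of~\cite{AS} returns an $\alpha$-approximate equilibrium with the welfare guarantee stated there.
\end{itemize}
The proof rests on a dichotomy. Either the state in which everybody agrees is already approximately stable, or some player likes another strategy so much that it is a good choice \emph{whatever the others do}. In the second case we remove her from the game and apply induction. Two further results take a few lines each.
\begin{itemize}
\item (Proposition~\ref{prop:more}) For $\alpha\in[\phi,2]$ and finite $\gamma$, the same induction shows that the algorithm's welfare is at least $\OPT/(1+\max\{\alpha,\frac{\gamma+1}{\alpha}\})$. This improves on~\cite{AS} when $\alpha=\phi$ and $m$ is large (Table~\ref{tab}).
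\item (Theorem~\ref{thm:pay}) If the algorithm attains welfare $W$ for some $\alpha\in[\phi,2]$, then payments totalling at most $(1-\frac1m)\frac{W}{\alpha-1}$ stabilize the optimum. This is Theorem~5.1 of~\cite{AS} with an extra factor $1-\frac1m$.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
 & $\gamma=1$ & $\gamma=2$ & $\gamma=10$\\ \hline
Bound of~\cite{AS} (Theorem~\ref{thm:main}) & 0.350 & 0.288 & 0.118\\
Proposition~\ref{prop:more} & 0.381 & 0.350 & 0.128
\end{tabular}
\caption{Guaranteed fraction of $\OPT$ for $\alpha=\phi$ and $m\to\infty$, rounded down.}
\label{tab}
\end{table}

\subsection{Related Work}
The only earlier proof of the theorem that we know is the original one. It uses four lemmas, each with its own argument. Lemma~4.2 of~\cite{AS} proves stability by tracking the set of players on each strategy at each time. Lemma~4.3, and a further lemma in Appendix~B, bound the utilities of the players who moved and of those who stayed. Lemma~4.4 sets the welfare destroyed during the run against the welfare created. The proof ends by minimizing the larger of two bounds over a parameter of the instance.

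The algorithm, the stability factor and the three lower bounds on welfare in our Lemma~\ref{lem} are all taken from~\cite{AS}. Our contribution is the induction that proves them together, with no time indices and no comparison between intermediate states. We also replace the final minimization by a substitution.

\textbf{Fixing players and approximate dominance.} Simon and Wojtczak~\cite{SW} observe that a coordination game restricted to some of its players is again a coordination game, in which the other players contribute to the intrinsic preferences. They use this to construct short improvement paths on special directed graphs; see also Apt, Simon and Wojtczak~\cite{ASW}. Our removal step is an instance of their observation. Iterated elimination of approximately dominated strategies, as a route to approximate equilibria in general games, was studied by Cheng and Wellman~\cite{CW}.

\textbf{Other models of coordination.} Rahn and Sch\"afer~\cite{RS} study approximate and coalitional equilibria when two neighbors always receive equal rewards from their interaction. Kleer and Sch\"afer~\cite{KS} bound the price of anarchy in clustering games with unequal sharing. Our proofs are self-contained and invoke no result from any of these papers.

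\section{Preliminaries and Warm-up Observations}
\label{sec:prelim}
The following subroutine is due to~\cite{AS}. We label the strategies so that it starts from strategy $1$, and call its starting state the \emph{consensus}.

\begin{algorithm}[ht]
\caption{One-shot $\theta$-BR, for a threshold $\theta\ge1$}
\begin{algorithmic}[1]
\STATE Place every player on strategy $1$.
\STATE As long as some player on strategy $1$ can get at least $\theta$ times her current utility elsewhere, move one such player to a best response other than $1$.
\STATE Output the resulting outcome $s$.
\end{algorithmic}
\end{algorithm}

A run makes at most $n$ moves. Our arguments hold for any order of the moves and any tie-breaking, and a move that yields exactly $\theta$ times the current utility may be either made or skipped.

\textbf{Notation.} Let
\[
b_i=\max_k w_i^k\qquad\text{and}\qquad h_i=w_i^1+\sum_j a_{ij}
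\]
be player $i$'s best intrinsic preference and her utility in the consensus. In every outcome $z$,
\begin{equation}\label{eq:range}
w_i^{z_i}\le u_i(z)\le b_i+h_i .
\end{equation}
We use four totals:
\[
A=\sum_i b_i,\qquad B=\sum_i w_i^1,\qquad P=\sum_{i,j}a_{ij},\qquad T=P+\sum_{i,k}w_i^k .
\]
The consensus has welfare $\sum_i h_i=B+P$, and $\OPT\le A+P\le T$.

\textbf{The first move.} A player $i$ who leaves the consensus for strategy $k$ is alone there and receives exactly $w_i^k$. Since also $w_i^1\le\theta h_i$, every run falls into one of two cases.
\begin{itemize}
\item[(N)] Nobody moves. Then $s$ is the consensus, and $b_i\le\theta h_i$ for all $i$.
\item[(M)] Some player $i$ moves first. Then $s_i\ne1$ and $w_i^{s_i}=b_i\ge\theta h_i$.
\end{itemize}

\textbf{Removing the first mover.} In case (M), form a game $G'$ from the given game $G$ by deleting $i$ and adding $a_{ji}$ to $w_j^{s_i}$ for every $j\ne i$. The utilities in $G'$ are exactly those in $G$ with $i$ held at $s_i$, and $G'$ still has imbalance at most $\gamma$. After the first move, all other players are on strategy $1$, and $i$ never moves again. Hence \emph{the rest of the run is a run of One-shot $\theta$-BR on $G'$}.

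\section{Approximate Equilibrium}
One induction now gives both stability and welfare.

\begin{lemma}\label{lem}
Let $1\le\theta\le2$, and let $G$ have imbalance at most $\gamma$. Every output $s$ of One-shot $\theta$-BR is a $\max\{\theta,1+\frac1\theta\}$-approximate equilibrium, and
\[
u(s)\ \ge\ L(G):=\max\Bigl\{\frac A\theta,\ \ B+\frac{\theta}{\gamma+1}P,\ \ \frac{T}{1+(m-1)\theta}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Fix $\theta$, $\gamma$ and $m$, and use induction on the number of players.

In case (N), which covers the game with no players, a deviation gives player $i$ at most $b_i\le\theta h_i=\theta u_i(s)$. This proves stability, and summing gives $A\le\theta u(s)$. The other two bounds follow from $u(s)=B+P$, because $\theta\le\gamma+1$ and $T\le B+P+(m-1)A$.

In case (M), inequality~\eqref{eq:range} shows that the first mover $i$ has $u_i(s)\ge b_i$, and that no outcome gives her more than $b_i+h_i\le(1+\frac1\theta)b_i$. So she satisfies the stability condition. The other players satisfy it by induction, applied to $G'$.

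When we pass to $G'$, the weights $a_{ji}$ become preferences for the strategy $s_i\ne1$. There they still count towards $T$, do not count towards $B$, and cannot lower any $b_j$. Using $\theta h_i\le b_i$, we find that
\begin{align*}
A\ &\text{ drops by at most }\ b_i,\\
B+\tfrac{\theta}{\gamma+1}P\ &\text{ drops by }\ w_i^1+\tfrac{\theta}{\gamma+1}\textstyle\sum_j(a_{ij}+a_{ji})\le\theta h_i\le b_i,\\
T\ &\text{ drops by }\ h_i+\textstyle\sum_{k\ne1}w_i^k\le m\,b_i .
\end{align*}
As $\theta\ge1$, each of the three terms of $L$ drops by at most $b_i$. By induction,
\[
u(s)=u_i(s)+\sum_{j\ne i}u_j(s)\ \ge\ b_i+L(G')\ \ge\ L(G).\qedhere
\]
\end{proof}

\begin{theorem}[Anshelevich and Sekar~\cite{AS}]\label{thm:main}
Let $\alpha\in[\phi,2]$, and consider a game with $m$ strategies and imbalance at most $\gamma$. The algorithm below runs in polynomial time and returns an $\alpha$-approximate equilibrium whose welfare $W$ satisfies
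\[
W\ \ge\
\begin{cases}
\dfrac{\alpha-1}{1+\frac{\gamma+1}{\alpha}\bigl(\alpha-1-\frac1m\bigr)}\cdot\OPT & \text{if }\gamma+1\le\alpha m,\\[3ex]
\max\Bigl\{\dfrac{\alpha}{\gamma+1},\ \dfrac{\alpha-1}{(m-1)+(\alpha-1)}\Bigr\}\cdot\OPT & \text{otherwise.}
\end{cases}
\]
\end{theorem}
\begin{quote}
\textbf{Algorithm:} Take as strategy $1$ a strategy $k$ that maximizes $\sum_i w_i^k$. Run One-shot $\theta$-BR once with $\theta=\alpha$ and once with $\theta=\frac1{\alpha-1}$, and keep the output of larger welfare.
\end{quote}

\textbf{Discussion.} The stability factor in Lemma~\ref{lem} is at most $\alpha$ exactly when $\frac1{\alpha-1}\le\theta\le\alpha$. For $\alpha>1$, this interval is nonempty exactly when $\alpha\ge\phi$, and the algorithm tries its two endpoints. The low threshold protects intrinsic preferences, and the high one protects coordination.

\begin{proof}
Put $\beta=\frac1{\alpha-1}$ and $c=\frac{\alpha}{\gamma+1}$. We have $1\le\beta\le\alpha\le2$ and $1+\frac1\alpha\le1+\frac1\beta=\alpha$. By Lemma~\ref{lem}, both runs end in $\alpha$-approximate equilibria, each after at most $n$ moves.

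The choice of strategy $1$ gives $mB\ge\sum_{i,k}w_i^k\ge A$. Lemma~\ref{lem}, with $\theta=\beta$, $\alpha$ and $\beta$ respectively, therefore yields
\[
A\le\beta W,\qquad \frac Am+cP\le W,\qquad \OPT\le T\le\bigl(1+(m-1)\beta\bigr)W .
\]
The third inequality is the bound $W\ge\frac{\alpha-1}{(m-1)+(\alpha-1)}\OPT$. The second gives
\[
c\cdot\OPT\ \le\ cA+cP\ \le\ W+\Bigl(c-\frac1m\Bigr)A .
\]
If $\gamma+1>\alpha m$, then $c<\frac1m$, and so $W\ge c\cdot\OPT$. Otherwise $c\ge\frac1m$, and substituting $A\le\beta W$ gives
\[
W\ \ge\ \frac{c}{1+(c-\frac1m)\beta}\cdot\OPT\ =\ \frac{\alpha-1}{1+\frac1c\bigl(\alpha-1-\frac1m\bigr)}\cdot\OPT .\qedhere
\]
\end{proof}

The proof of the main theorem is now complete. The rest of the paper gives further applications of the same viewpoint.

\subsection{Strong Equilibrium and Another Welfare Bound}
An outcome is a \emph{$\rho$-approximate strong equilibrium} if every nonempty group of deviating players has a member who obtains at most $\rho$ times her former utility. Part~(a) below is from Section~4.1 of~\cite{AS}. Part~(b) does not appear there. With $\theta=\alpha$, it bounds the welfare $W$ of Theorem~\ref{thm:main} and gives the second row of Table~\ref{tab}.

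\begin{proposition}\label{prop:more}
Let $\theta\ge1$, and let $s$ be an output of One-shot $\theta$-BR from any starting strategy.
\begin{itemize}
\item[(a)] The outcome $s$ is a $(1+\theta)$-approximate strong equilibrium.
\item[(b)] If the imbalance is at most $\gamma<\infty$, then $\OPT\le A+P\le K\,u(s)$, where $K=1+\max\{\theta,\frac{\gamma+1}{\theta}\}$.
\end{itemize}
\end{proposition}

\begin{proof}
We use the same induction. In case (N), no outcome gives a player $i$ more than $b_i+h_i\le(1+\theta)u_i(s)$, which proves (a). Summing this inequality over all players gives $A+P\le(1+\theta)u(s)$, which proves (b).

In case (M), no outcome gives the first mover $i$ more than $(1+\frac1\theta)b_i\le(1+\theta)u_i(s)$. This proves (a) for groups that contain $i$, and a deviation by any other group is a deviation in $G'$. For (b), passing to $G'$ lowers $A+P$ by at most $b_i+(\gamma+1)h_i\le Kb_i\le Ku_i(s)$. By induction, what remains is at most $K\sum_{j\ne i}u_j(s)$.
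\end{proof}

\section{Incentivizing Players}
Suppose that an authority recommends an outcome $z$, and pays player $i$ an amount $p_i\ge0$ provided that she plays $z_i$. The payments \emph{stabilize} $z$ if they make it a Nash equilibrium. As in~\cite{AS}, we bound the cost in terms of $A$ and then compare $A$ with $W$. The first step becomes immediate if we raise every player to an upper bound on her utility, since then her best response need not be examined.

\begin{theorem}\label{thm:pay}
Let $\alpha\in[\phi,2]$, and let strategy $1$ and $W$ be as in Theorem~\ref{thm:main}. Every outcome $z$ with at least the welfare of the consensus, and in particular every optimum, can be stabilized by payments totalling at most $(1-\frac1m)\frac{W}{\alpha-1}$.
\end{theorem}

\begin{proof}
No outcome gives player $i$ more than $M_i=b_i+\sum_j a_{ij}$. The payments $p_i=M_i-u_i(z)$ are therefore nonnegative and stabilize $z$. Since $u(z)\ge B+P$, $B\ge A/m$ and $A\le W/(\alpha-1)$, their total is
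\[
A+P-u(z)\ \le\ A-B\ \le\ \Bigl(1-\frac1m\Bigr)A\ \le\ \Bigl(1-\frac1m\Bigr)\frac{W}{\alpha-1}.\qedhere
\]
\end{proof}

Writing $W=\rho_\alpha\OPT$ and dropping the factor $1-\frac1m$ gives the budget $\frac{\rho_\alpha}{\alpha-1}\OPT$ of Theorem~5.1 in~\cite{AS}.

\end{document}
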